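# Rank Margins: A Robust Chow Theorem for Every Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A halfspace is determined by its Chow parameters, which are its mean and its correlations with the single attributes. On the uniform Boolean cube, approximate parameters determine it approximately, at a precision independent of the dimension. We settle what happens under arbitrary product distributions. There the robust theorem fails, even if all interactions up to any fixed order are supplied. The interaction order needed to identify a halfspace to error $\epsilon$ is $\Theta(\log(1/\epsilon))$, and at that order precision $\epsilon^2/4$ is enough. The best previous bound on the order was $O(1/\epsilon^2)$. The upper bound holds for all additive classifiers, with no dependence on the dimension, the alphabets or the marginals. It gives polynomial sample complexity for learning with randomly missing attributes, and quasi-polynomial algorithms for learning from few attributes per example or from corrupted labels.

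## 1 Introduction

Additive classifiers are among the most widely used models in machine learning. They include halfspaces, naive Bayes rules, generalized additive models and boosted stumps. Chow [7] proved that a Boolean halfspace is determined, among all bounded functions, by its interactions with single attributes. Fishburn et al. [11] proved the analogous statement for additive sets. However, a learner only has estimates of these interactions, so it needs a robust form of uniqueness.

On the uniform Boolean cube, the robust question has a long history. Birkendorf et al. [4] related it to learning with a restricted focus of attention [3]. Goldberg [14] gave a precision that depends on the dimension, and O'Donnell and Servedio [20] removed this dependence. De et al. [9] showed that precision $\epsilon^{O(\log^2(1/\epsilon))}$ identifies a halfspace to error $\epsilon$, and that no polynomial precision does. Diakonikolas and Kane [10] extended dimension-free identification to polynomial threshold functions.

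These proofs rely on the arithmetic and the anti-concentration of uniform bits. Much less is known when the attributes are independent but skewed, or take many values. Blais et al. [5] extended the noise sensitivity bound of Peres [21] to every product distribution. Their result implies that interactions up to order $O(1/\epsilon^2)$ identify an additive classifier. To our knowledge, it has remained open whether order one suffices in this generality and, if not, which order does.

We answer both questions.

- We construct, for every additive classifier, a *rank margin function*. It has the sign of the classifier, it is rarely small, and its interactions decay exponentially with their order.
- We prove that order $3\log(1/\epsilon)+O(1)$ and precision $\epsilon^2/4$ suffice under every product distribution.
- We prove that order $\Omega(\log(1/\epsilon))$ is necessary at every positive precision, already for halfspaces on i.i.d. biased bits. At order one, even two halfspaces can be far apart and have exponentially close parameters.
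- We derive guarantees for learning from few attributes per example, from randomly missing attributes, and from corrupted labels.

## 2 Rank Margin Function

Let $\pi=\pi_1\otimes\cdots\otimes\pi_n$ be a product of arbitrary probability measures on $\Omega=\Omega_1\times\cdots\times\Omega_n$. Expectations, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Logarithms are in base two, $\operatorname{sign}(0)=1$, and $t_+=\max(t,0)$.

An **additive classifier** is a function
$$f(x)=\operatorname{sign}\big(w_1(x_1)+\cdots+w_n(x_n)\big)$$
with measurable $w_i:\Omega_i\to\mathbb R$. On $\{0,1\}^n$ these are exactly the halfspaces. For $g:\Omega\to[-1,1]$, put $\operatorname{dist}(f,g)=\frac12\mathbb E|f-g|$. For Boolean $g$ this is the probability of disagreement.

Every $\lambda\in L^2(\pi)$ has an orthogonal (ANOVA) decomposition $\lambda=\sum_{I\subseteq[n]}\lambda_I$ with $\mathbb E[\lambda\mid x_S]=\sum_{I\subseteq S}\lambda_I$; see [19, Chapter 8]. Define
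$$P_d\lambda=\sum_{|I|\le d}\lambda_I,\qquad \operatorname{Stab}_\rho(\lambda)=\sum_I\rho^{|I|}\|\lambda_I\|^2 .$$
The operator $P_d$ projects onto the span $\mathcal H_d$ of the functions of at most $d$ attributes. We call $P_df$ the **order-$d$ Chow parameters** of $f$. On the uniform cube, $\|P_d(f-g)\|$ is the Chow distance of [9, 10]. If a random set $S$ contains each index independently with probability $\rho$, then
$$\operatorname{Stab}_\rho(\lambda)=\mathbb E_S\big\|\mathbb E[\lambda\mid x_S]\big\|^2. \tag{1}$$

Fix an additive classifier $f$. For $S\subseteq[n]$, let
$$A_S=\sum_{i\in S}w_i(x_i),\qquad B_S=-\sum_{i\notin S}w_i(x_i).$$
Let $G_S$ be the distribution function of $B_S$, and write $G_S(t^-)$ for its left limit. The **rank margin function** of $f$ is
$$u=2^{-n}\sum_{S\subseteq[n]}u_S,\qquad u_S=G_S(A_S)-\frac{G_S(B_S^-)+G_S(B_S)}2. \tag{2}$$

**Intuition:** The score $\sum_iw_i$ is a poor margin, because its magnitude can be spread over arbitrarily many scales. For each split of the attributes, however, $f$ only compares two independent numbers, $A_S$ and $B_S$. Replacing both by their ranks keeps the comparison and removes the scales. An interaction of order $j$ lies on a given side of a random split with probability $2^{-j}$, so averaging over splits suppresses high orders.

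The proofs of this and all later results are in the appendices.

**Theorem 1 (Rank Margin).** *For every product distribution and every additive classifier $f$, the function (2) satisfies $0\le fu\le1$ and*
$$\mathbb E(\tau-fu)_+\le\tau^2\quad\text{for all }\tau\ge0,\qquad\qquad \sum_I2^{|I|}\|u_I\|^2\le1 .$$

**Remark:** In particular, $\|u-P_du\|^2\le2^{-d-1}$. The classifier itself only satisfies $\|f-P_df\|^2=O(d^{-1/2})$ [5], and majority attains this rate. The argument for one split is a quantitative form of Lorentz's uniqueness theorem for plane sets [17]; van Dalen [8] gives stability estimates in that two-variable setting. Random partitions of the attributes also appear in Peres's argument [21].

## 3 Robust Identification

We say that order $d$ *identifies to error $\epsilon$* if there is a $\delta>0$ such that
$$\|P_d(f-g)\|<\delta\ \Longrightarrow\ \operatorname{dist}(f,g)<\epsilon$$
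for all $n$, all product distributions, all additive classifiers $f$ and all $g:\Omega\to[-1,1]$. Let $d^*(\epsilon)$ be the least such order.

### 3.1 Upper Bound on the Order

**Theorem 2 (Robust Chow Theorem).** *Let $\pi$ be a product distribution, $f$ an additive classifier, and $g:\Omega\to[-1,1]$. Suppose $\operatorname{dist}(f,g)\ge\epsilon>0$. Then*
$$\|P_d(f-g)\|\ge\epsilon^2/4\qquad\text{whenever }d\ge3\log(1/\epsilon)+5. \tag{3}$$
*Moreover, for $0<\rho\le1/2$,*
$$\operatorname{Stab}_\rho(f-g)\ge4\epsilon\,(\epsilon^3/16)^{\log(1/\rho)}. \tag{4}$$

**Remark:** The proof tests $f-g$ against $u$. Testing against $f$ instead, and using [5], gives order $O(1/\epsilon^2)$. Theorem 2 also adds to what is known on the uniform cube, where polynomial precision is impossible at order one [9].

At logarithmic order, the exponent two in (3) cannot be lowered.

**Proposition 1.** *Let $d\ge1$ and $0<r\le1$. For all large odd $n$, majority $f$ on the uniform cube admits a Boolean $g$ with $\operatorname{dist}(f,g)\ge r/3$ and $\|P_d(f-g)\|=O(dr^2)$.*

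### 3.2 Lower Bound on the Order

**Theorem 3 (Failure Below Logarithmic Order).** *Let $d\ge1$ and $0<p\le2^{-11}$. For some $n\le4000d/p$, there are a halfspace $f$ on $\{0,1\}^n$ and a function $g:\{0,1\}^n\to[-1,1]$ such that, under i.i.d. Bernoulli$(p)$ attributes,*
$$\operatorname{dist}(f,g)\ge2^{-8100d},\qquad \|P_d(f-g)\|\le2^{-40d/p}.$$

**Remark:** As $p\to0$, the Chow distance tends to zero while the lower bound on $\operatorname{dist}(f,g)$ stays fixed. Order zero also fails, by taking $f$ balanced and $g=-f$. Together with Theorem 2, this gives our main conclusion: for $0<\epsilon<1$,
$$\boxed{\ \frac{\log(1/\epsilon)}{8100}<d^*(\epsilon)\le\lceil3\log(1/\epsilon)\rceil+5.\ }$$
The same examples have $\operatorname{Stab}_\rho(f-g)\le2^{-80d/p}+4\rho^{d+1}$. Hence the exponent of $\epsilon$ in (4) must grow linearly in $\log(1/\rho)$.

At order one, the competing function can itself be a halfspace. In the *$d$-RFA model* [3], the learner chooses $d$ attributes of each fresh example and sees only these and the label.

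**Theorem 4 (Two Halfspaces).** *There is an absolute constant $c>0$ with the following property. For every $J\ge3$ and $n=6J+4$, there are a product distribution on $\{0,1\}^n$ and halfspaces $f,g$ with*
$$\operatorname{dist}(f,g)\ge2c,\qquad \|P_1(f-g)\|=O(2^{-J/2}).$$
*Under this known distribution, learning halfspaces to error below $c$ with probability $2/3$ requires $2^{\Omega(n)}$ examples in the 1-RFA model.*

**Remark:** On the uniform cube, polynomially many examples suffice for every constant error [9, 20]. Goldberg [13] constructed input distributions in fixed dimension whose 1-RFA sample complexity grows arbitrarily fast as the error decreases. In Theorem 4 the error is constant and the attributes are independent bits.

## 4 Reconstruction and Learning

Throughout this section, $0<\epsilon\le1/2$. Running times count arithmetic operations and assume that every $\Omega_i$ has at most $q$ elements, with $q\ge2$.

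**Reconstruction:** Let $\chi\in\mathcal H_d$ be an estimate of $P_df$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Starting from $g_0=0$, set
$$g_{t+1}=\operatorname{clip}(\chi+g_t-b_t), \tag{5}$$
where $b_t\in\mathcal H_d$ is an estimate of $P_dg_t$.

**Theorem 5 (Reconstruction).** *Let $f$ be an additive classifier under a product distribution. Put $d=\lceil3\log(1/\epsilon)\rceil+5$, $\delta=\epsilon^2/16$ and $T=\lceil\delta^{-2}\rceil$. If $\|\chi-P_df\|\le\delta$ and $\|b_t-P_dg_t\|\le\delta/T$ for all $t<T$, then $\operatorname{dist}(f,g_T)<\epsilon$.*

*Consequently, for known $\pi$, the classifier $f$ can be learned in the $d$-RFA model to error $2\epsilon$, with probability $9/10$, in time $(nq)^{O(\log(1/\epsilon))}$.*

**Remark:** With exact $b_t$, iteration (5) is a unit-step proximal gradient method in function space. We use the $O(1/T)$ analysis that Lyu and Tsang [18] give for this iteration with an orthonormal moment operator, which follows the classical argument in [2]. Matching Chow parameters by a bounded function is the strategy of [9].

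**Missing Attributes:** Suppose that each attribute of each example is revealed independently with probability $\rho$. The learner sees $(S,x_S,f(x))$, where $S$ is the revealed set.

**Theorem 6 (Sample Complexity).** *Let $\pi$ be a known product distribution, let $0<\rho\le1/2$, and let $\mathcal C$ be a class of additive classifiers of VC dimension $v\ge1$. Every $f\in\mathcal C$ can be learned to error $\epsilon$, with probability $9/10$, from $v\,\epsilon^{-O(\log(1/\rho))}$ such examples.*

**Remark:** For halfspaces and constant $\rho$, this is $n\cdot\operatorname{poly}(1/\epsilon)$. The same learner analyzed through [5] gets a factor $\rho^{-O(1/\epsilon^2)}$. Analyzed through [9], it gets a quasi-polynomial factor, on the uniform cube only. We do not claim that this learner is computationally efficient.

**Corrupted Labels:** Suppose that $(x,y)\in\Omega\times\{\pm1\}$ has an unknown product marginal on $x$. Let $\mathrm{opt}$ be the least error of an additive classifier.

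**Theorem 7 (Agnostic Learning).** *Let $d=\lceil4\log(4/\epsilon)\rceil$. Minimizing the empirical hinge loss over $\mathcal H_d$ and taking the sign gives expected error at most $\sqrt{8\,\mathrm{opt}}+\epsilon$, using $(nq)^{O(\log(1/\epsilon))}$ examples and time.*

**Remark:** Blais et al. [5] obtain the better error $\mathrm{opt}+\epsilon$, with a running-time exponent polynomial in $1/\epsilon$. On the uniform cube, Chandrasekaran et al. [6] obtain error $\mathrm{opt}^{\Omega(1)}+\epsilon$ in polynomial time. Our proof inserts Theorem 1 into the regression scheme of Kalai et al. [16] and the soft-margin argument of Frei et al. [12].

## 5 Conclusion and Future Work

We showed that the interaction order needed to identify a halfspace under all product distributions is $\Theta(\log(1/\epsilon))$. Above a constant multiple of $\log(1/\epsilon)$, precision $\epsilon^2/4$ suffices for every additive classifier. Below a smaller multiple, no positive precision suffices.

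We have not optimized the two constants. The function $g$ in Theorem 3 need not be a halfspace, so our lower bound for learning, as opposed to identification, covers only order one. Extending Theorem 4 to higher orders is open, as is a polynomial-time version of Theorem 6.

## Appendix A. Proof of Theorem 1

**Margin.** Fix $S$ and drop it from $A_S$, $B_S$ and $G_S$. The variables $A$ and $B$ are independent, and $f=1$ exactly when $B\le A$. Let $\xi$ be uniform on $[0,1]$ and independent of $x$. Put
$$V=G(B^-)+\xi\big(G(B)-G(B^-)\big).$$
This is the randomized probability integral transform of $B$. Hence $V$ is uniform on $[0,1]$ and independent of $A$.

If $B\le A$, then $V\le G(B)\le G(A)$. If $B>A$, then $V\ge G(B^-)\ge G(A)$. Since $u_S=G(A)-\mathbb E_\xi V$, in both cases
$$fu_S=\mathbb E_\xi|G(A)-V|\in[0,1].$$
Independence gives $\Pr[|G(A)-V|\le s]\le2s$. By Jensen's inequality,
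$$\mathbb E(\tau-fu_S)_+\le\mathbb E\big(\tau-|G(A)-V|\big)_+\le\int_0^\tau2s\,ds=\tau^2.$$
Averaging over $S$ and using convexity proves the first two assertions.

**Decay.** Subtract $1/2$ from each of the two terms of $u_S$ in (2). This writes $u_S$ as a function of $x_S$ minus a function of $x_{S^c}$, each bounded by $1/2$ in absolute value. So, for every $\lambda\in L^2(\pi)$,
$$\langle\lambda,u_S\rangle\le\tfrac12\big\|\mathbb E[\lambda\mid x_S]\big\|+\tfrac12\big\|\mathbb E[\lambda\mid x_{S^c}]\big\|.$$
A uniformly random $S$ has the same law as $S^c$. The Cauchy–Schwarz inequality and (1) therefore give
$$\langle\lambda,u\rangle\le\operatorname{Stab}_{1/2}(\lambda)^{1/2}. \tag{6}$$
Take $\lambda=\sum_I2^{|I|}u_I$, and let $X=\sum_I2^{|I|}\|u_I\|^2$. Then (6) reads $X\le X^{1/2}$, so $X\le1$. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Let $\lambda=(f-g)/2$, $h=|\lambda|$ and $\Delta=\mathbb Eh\ge\epsilon$. Then $\lambda=fh$, $0\le h\le1$ and $\|\lambda\|^2\le\Delta$. Pointwise, $hfu\ge\tau h-(\tau-fu)_+$. Theorem 1 with $\tau=\Delta/2$ gives
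$$\langle\lambda,u\rangle\ge\tau\Delta-\tau^2=\Delta^2/4. \tag{7}$$
The assumption on $d$ gives $2^{-d-1}\le\Delta^3/64$. Since $\|u\|\le1$,
$$\langle\lambda,u\rangle=\langle P_d\lambda,u\rangle+\langle\lambda,u-P_du\rangle\le\|P_d\lambda\|+\sqrt{\Delta\,2^{-d-1}}\le\|P_d\lambda\|+\Delta^2/8.$$
Thus $\|P_d\lambda\|\ge\Delta^2/8$, which proves (3).

By (6) and (7), $\operatorname{Stab}_{1/2}(\lambda)\ge\Delta^4/16$. Let $\kappa=\log(1/\rho)\ge1$. Apply Jensen's inequality to $t\mapsto t^\kappa$ with the weights $\|\lambda_I\|^2/\|\lambda\|^2$. This gives
$$\operatorname{Stab}_\rho(\lambda)\ge\operatorname{Stab}_{1/2}(\lambda)^\kappa\,\|\lambda\|^{2-2\kappa}\ge\Delta(\Delta^3/16)^\kappa,$$
which proves (4). ∎

**Proof of Proposition 1.** On $\{\pm1\}^n$, put $s=n^{-1/2}\sum_ix_i$ and $f=\operatorname{sign}(s)$. Let $g=-f$ where $|s|\le r$, and $g=f$ elsewhere. Let $Z$ be standard normal. As $n\to\infty$, the distance tends to $\Pr[|Z|\le r]>r/3$.

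The order-$j$ part of a symmetric function is a multiple of the $j$th normalized Krawtchouk polynomial in $s$. These polynomials converge coefficientwise to the normalized Hermite polynomials $H_j$. By the central limit theorem,
$$\|P_d(f-g)\|^2\longrightarrow\sum_{j=1}^d\Big(2\,\mathbb E\big[\operatorname{sign}(Z)\mathbf 1_{|Z|\le r}\,(H_j(Z)-H_j(0))\big]\Big)^2.$$
We have $H_j'=\sqrt j\,H_{j-1}$, and Cramér's inequality bounds all $H_j$ on $[-1,1]$ by an absolute constant. So the $j$th term is $O(jr^4)$, and the sum is $O(d^2r^4)$. ∎

## Appendix C. Proof of Theorem 3

We construct a halfspace for which every low-degree polynomial with small hinge loss has a very large norm. Duality then produces $g$. The basic block is a random subset sum with a unary carry, a device used by Sherstov [22]. Forcing growth from one block to the next goes back to Beigel [1]. In our setting the growth must outpace the decreasing probabilities of the points that force it.

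Put $k=160d$ and $N=2^{9d}$, so that
$$\sum_{j\le d}\binom kj\le\sum_{j\le d}\frac{k^j}{j!}\le(ek/d)^d\le N. \tag{8}$$
Fix a prime $M$ with $2^{79d}\le M\le2^{80d}$. For $x\in\{0,1\}^k$, write $\psi_I(x)=(-1)^{\sum_{i\in I}x_i}$.

**Lemma 1.** *There is $a\in\{0,\dots,M-1\}^k$ such that, for both $s=\pm1$, the set $X_s=\{x\in\{0,1\}^k:a\cdot x\equiv s\pmod M\}$ is nonempty and*
$$\big|\mathbb E_{x\in X_s}\psi_I(x)\big|\le\gamma:=\frac1{6N}\qquad\text{for }1\le|I|\le2d,$$
*where $x$ is uniform on $X_s$.*

*Proof.* Choose $a$ uniformly. Let $\mu=2^k/M\ge2^{80d}$ and $Y_{s,I}=\sum_{x\in X_s}\psi_I(x)$. The zero vector is never in $X_s$. Distinct nonzero $0/1$ vectors are linearly independent modulo $M$. So the events $\{x\in X_s\}$, for $x\ne0$, are pairwise independent with probability $1/M$. It follows that
$$\mathbb EY_{s,I}=\mu\mathbf 1_{I=\emptyset}-1/M,\qquad\operatorname{Var}Y_{s,I}\le\mu.$$
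There are at most $2N^2$ pairs $(s,I)$ with $|I|\le2d$. By Chebyshev's inequality, with probability at least $1/2$, all these $Y_{s,I}$ are within $2N\sqrt\mu$ of their means. In that event $|X_s|\ge\mu/2$, and $|Y_{s,I}|\le3N\sqrt\mu$ for $I\ne\emptyset$. The ratio is at most $6N/\sqrt\mu\le6\cdot2^{-31d}\le\gamma$. ∎

Fix this $a$. On $\mathbb R^k\times\mathbb R^k$, define the linear form
$$\ell(x,y)=a\cdot x-M\sum_{i=1}^ky_i.$$

**Lemma 2.** *Let $R$ be a polynomial of degree at most $d$ on $\{0,1\}^{2k}$, and let $\eta\ge0$. Suppose $R\ge-\eta$ where $\ell=1$, and $R\le\eta$ where $\ell=-1$. Then*
$$|R(0)|\le2^{12d}\eta+2^{-57d}\|R\|_\infty .$$

*Proof.* Average $R(x,y)$ over all $y$ with exactly $t$ ones. A multilinear monomial of degree $j$ in $y$ averages to $\binom tj/\binom kj$. So the average has the form
$$\bar R(x,t)=\sum_{j=0}^dc_j(x)\binom tj,\qquad\deg c_j\le d-j,$$
and we use this formula for all real $t$. The coefficient $c_j(x)$ is the $j$th forward difference of $\bar R(x,\cdot)$ at zero, so $|c_j(x)|\le2^j\|R\|_\infty$. For $j\ge1$, the derivative of $\binom tj$ on $[0,k]$ is at most $k^{j-1}/(j-1)!$ in absolute value. By (8),
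$$|\partial_t\bar R(x,t)|\le2^{10d}\|R\|_\infty\qquad(0\le t\le k).$$

Define $Q(x)=\bar R(x,a\cdot x/M)$. It has degree at most $d$, and $Q(0)=R(0)$. For $x\in X_s$, the number $t=(a\cdot x-s)/M$ is an integer in $[0,k]$. Every $y$ with $t$ ones has $\ell(x,y)=s$, so $s\bar R(x,t)\ge-\eta$. The derivative bound now gives
$$sQ\ge-\eta'\ \text{ on }X_s,\qquad\text{where }\eta'=\eta+2^{10d}\|R\|_\infty/M.$$

Write $Q=\sum_{|I|\le d}\hat Q_I\psi_I$ and $L=\sum_I|\hat Q_I|$, so that $|Q|\le L$. Lemma 1 gives
$$\mathbb E_{X_1}|Q|\le\mathbb E_{X_1}Q+2\eta'\le\mathbb E_{X_{-1}}Q+2\gamma L+2\eta'\le3\eta'+2\gamma L.$$
Next apply Cauchy–Schwarz, and then Lemma 1 to the cross terms of $Q^2$:
$$\frac{L^2}N\le\sum_I\hat Q_I^2\le\mathbb E_{X_1}Q^2+\gamma L^2\le3\eta'L+3\gamma L^2.$$
Since $3\gamma=1/(2N)$, we get $|R(0)|\le L\le6N\eta'$. The claim follows from $6N\le2^{12d}$ and $M\ge2^{79d}$. ∎

**The halfspace.** Let $J=\lfloor1/p\rfloor$. For $j=1,\dots,J$, level $j$ consists of $2k$ groups, each of $n_j=\lceil2^{-j/8}/p\rceil$ bits. The total number $n$ of bits satisfies
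$$np\le2k\Big(\sum_{j\ge1}2^{-j/8}+1\Big)\le4000d.$$
Let $Z^{(j)}(x)\in\mathbb Z^{2k}$ be the vector of group sums at level $j$, and let $Z=(Z^{(1)},\dots,Z^{(J)})$. Define
$$f(x)=\operatorname{sign}\Big(\sum_{j=1}^J\Lambda^j\,\ell\big(Z^{(j)}(x)\big)\Big),$$
with $\Lambda$ so large that the last nonzero term always determines the sign. This is a halfspace. It depends only on $Z$, and we write $f(z)$ for its value on $\{Z=z\}$.

A group at level $j$ has sum one with $n_jp/(1-p)\ge2^{-j/8}$ times the probability that it has sum zero. Also, $(1-p)^n\ge4^{-np}\ge2^{-8000d}$. Hence every $z\in\{0,1\}^{2kJ}$ with at most $r$ ones, all in the first $j$ levels, satisfies
$$\Pr[Z=z]\ge2^{-8000d-rj/8}. \tag{9}$$

**Lemma 3.** *Let $\epsilon_0=2^{-8100d}$ and $B=2\cdot2^{40d/p}$. If $U\in\mathcal H_d$ and $\mathbb E(1-fU)_+\le\epsilon_0$, then $\|U\|>B$.*

*Proof.* For $z\in\{0,1\}^{2kJ}$, put $\tilde U(z)=\mathbb E[U\mid Z=z]$. Under this conditioning, a multilinear monomial that contains two bits of one group vanishes. Any other monomial averages to a multiple of the corresponding monomial in $z$. Thus $\tilde U$ has degree at most $d$. Jensen's inequality gives
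$$f(z)\tilde U(z)\ge1-\frac{\epsilon_0}{\Pr[Z=z]},\qquad \|U\|^2\ge\Pr[Z=z]\,\tilde U(z)^2. \tag{10}$$

Let $m_j$ be the maximum of $|\tilde U(z)|$ over the $z$ with at most $d$ ones, all in the first $j$ levels. We prove by induction that
$$m_j\ge2^{45dj-1}. \tag{11}$$
For $j=0$, inequalities (9) and (10) give $m_0\ge1-2^{-100d}\ge1/2$.

For $j\ge1$, let $z^*$ attain $m_{j-1}$. Put $R(\zeta)=\tilde U(z^*+\zeta)$, where $\zeta\in\{0,1\}^{2k}$ is placed at level $j$. Each point $z^*+\zeta$ has at most $321d$ ones. If $\ell(\zeta)=\pm1$, then $f(z^*+\zeta)=\ell(\zeta)$. By (9) and (10), the hypothesis of Lemma 2 holds with $\eta=2^{41dj-100d}$.

We also need to bound $\|R\|_\infty$. By Möbius inversion, every coefficient of $\tilde U$ on a monomial from the first $j$ levels has absolute value at most $2^dm_j$. At most $(321e)^d$ monomials of degree at most $d$ are nonzero at $z^*+\zeta$. So $\|R\|_\infty\le(642e)^dm_j\le2^{11d}m_j$. Lemma 2 now gives
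$$m_{j-1}\le2^{41dj-88d}+2^{-46d}m_j.$$
By the induction hypothesis, the first term on the right is at most $m_{j-1}/2$. Therefore $m_j\ge2^{46d-1}m_{j-1}\ge2^{45d}m_{j-1}$, which proves (11).

Finally, apply (9) and (10) at a point attaining $m_J$:
$$\|U\|\ge2^{45dJ-1}\,2^{-4000d-dJ/16}\ge2^{(44J-4001)d}>B.$$
The last step uses $J>1/p-1$ and $1/p\ge2048$. ∎

**Proof of Theorem 3.** By Lemma 3, every $U\in\mathcal H_d$ with $\|U\|\le B$ has hinge loss above $\epsilon_0$. The domain is finite, so the minimax theorem applies:
$$\epsilon_0\le\min_{U\in\mathcal H_d,\ \|U\|\le B}\ \max_{0\le h\le1}\mathbb E[h(1-fU)]=\max_{0\le h\le1}\big(\mathbb Eh-B\|P_d(fh)\|\big).$$
A maximizer $h$ has $\mathbb Eh\ge\epsilon_0$ and $\|P_d(fh)\|\le1/B$. Put $g=f(1-2h)$. Then $|g|\le1$, $\operatorname{dist}(f,g)=\mathbb Eh\ge\epsilon_0$, and $\|P_d(f-g)\|\le2/B=2^{-40d/p}$. ∎

## Appendix D. Proof of Theorem 4

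**Relations.** Let $\phi=(1+\sqrt5)/2$. Consider the nodes $v=(j,\sigma)$, with $0\le j\le J$ and $\sigma=\pm1$, and let $e_v$ be the corresponding unit vectors. Define $2J$ vectors $r$ with weights $\beta_r$:
$$r=e_{j,+}-e_{j,-},\qquad\beta_r=\phi^{j-1}\qquad(j=0,1),$$
$$r=\sigma(e_{j+1,\sigma}-e_{j,\sigma}-e_{j-1,\sigma}),\qquad\beta_r=\phi^{-j}\qquad(1\le j<J,\ \sigma=\pm1).$$
In this order each vector involves a new node, so they are linearly independent. Since $\phi^2=\phi+1$, the sum $\sum_r\beta_rr$ vanishes except at the four nodes with $j\ge J-1$. There its entries are at most $\phi^{1-J}$ in absolute value.

Write $r=r^+-r^-$ for the positive and negative parts, and put $y_{j,\sigma}=\phi^j$. The only $0/1$ vectors $b$ supported in $\operatorname{supp}r$ with $y\cdot b=y\cdot r^+$ are $r^+$ and $r^-$.

**Halfspaces.** Use two bits $x_v,x_v'$ for each node and one bit $x_r$ for each relation, so $n=6J+4$. Consider the equations
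$$\sum_rx_r=1,\qquad x_v+x_v'=\sum_r|r_v|x_r\ \text{ for all }v,\qquad\sum_vy_vx_v=\sum_r(y\cdot r^+)x_r.$$
Their Boolean solutions are exactly the points $z_r^\pm$ at which $x_r$ is the only nonzero relation bit, $(x_v)_v=r^\pm$, and $(x_v')_v=r^\mp$. A generic linear combination of the equations gives an affine function $w$ whose zeros on the cube are exactly these points.

By linear independence, there is a vector $\theta$ with $\theta\cdot r=2$ for every $r$. The linear function
$$t(x)=\sum_v\theta_vx_v+\sum_r(1-\theta\cdot r^+)x_r$$
satisfies $t(z_r^\pm)=\pm1$. For large $\Lambda$, put $f=\operatorname{sign}(\Lambda w+t)$ and $g=\operatorname{sign}(\Lambda w-t)$. Then $f-g=\pm2$ at $z_r^\pm$, and $f=g$ elsewhere.

**Distribution.** Specify each bit by its odds $\Pr[1]/\Pr[0]$. Both bits of node $(j,\sigma)$ get odds $o_v=\phi^{-j/4}$. The bit $x_r$ gets odds $\beta_r/\prod_{v\in\operatorname{supp}r}o_v$. This equals $\phi^{-j/4}$ for a three-term relation and is at most $\phi^{1/2}$ for the other two.

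The sum of all odds is bounded independently of $J$. So the probability $p_0$ of the zero vector is at least an absolute constant $c>0$. Each $z_r^\pm$ has probability $p_0\beta_r$. One relation has weight $1$, so $\operatorname{dist}(f,g)\ge2c$.

We have $\mathbb E[f-g]=0$ and $\mathbb E[(f-g)x_r]=0$, while
$$\mathbb E[(f-g)x_v]=-\mathbb E[(f-g)x_v']=2p_0\sum_r\beta_rr_v.$$
Only eight of these correlations are nonzero. Each is $O(\phi^{-J})$ and belongs to a bit of variance at least $\phi^{-J/4}/4$. Hence $\|P_1(f-g)\|=O(\phi^{-7J/8})=O(2^{-J/2})$.

**Learning.** For every bit $x_i$, the laws of $(x_i,f(x))$ and $(x_i,g(x))$ have total variation distance $\frac12\mathbb E\big|\mathbb E[f-g\mid x_i]\big|\le\frac12\|P_1(f-g)\|$. Coupling one example at a time, the two transcripts of an adaptive learner with $m$ examples are at distance $O(m2^{-J/2})$. No hypothesis has error below $c$ for both targets, so a successful learner needs distance at least $1/3$. Thus $m=\Omega(2^{J/2})$. ∎

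## Appendix E. Proofs of Theorems 5–7

**Proof of Theorem 5.** Let $\bar g_t$ be the iterates of (5) with exact projections. Put $F(g)=\frac12\|P_dg-\chi\|^2$, whose gradient is $P_dg-\chi$. Take any $z$ with $|z|\le1$. Convexity and $\|P_d\|\le1$ give
$$F(\bar g_{t+1})\le F(z)+\langle\nabla F(\bar g_t),\bar g_{t+1}-z\rangle+\tfrac12\|\bar g_{t+1}-\bar g_t\|^2.$$
Clipping is the projection onto $\{|z|\le1\}$. So the inner product is at most $\langle\bar g_t-\bar g_{t+1},\bar g_{t+1}-z\rangle$, and
$$F(\bar g_{t+1})\le F(z)+\tfrac12\|\bar g_t-z\|^2-\tfrac12\|\bar g_{t+1}-z\|^2.$$
Taking $z=\bar g_t$ shows that $F(\bar g_t)$ is nonincreasing. Taking $z=f$ and summing gives $\|P_d\bar g_T-\chi\|^2\le\delta^2+1/T\le2\delta^2$.

Both clipping and $g\mapsto g-P_dg$ are nonexpansive, so $\|g_T-\bar g_T\|\le T\cdot\delta/T=\delta$. Therefore
$$\|P_d(g_T-f)\|\le(2+\sqrt2)\delta<\epsilon^2/4,$$
and Theorem 2 gives $\operatorname{dist}(f,g_T)<\epsilon$. The hypothesis $\operatorname{sign}(g_T)$ has error at most $\mathbb E|f-g_T|<2\epsilon$.

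For the algorithm, use a product orthonormal basis of $\mathcal H_d$. It has $D\le(nq)^d$ elements, each depending on at most $d$ attributes. Estimate each coefficient of a function bounded by one from $m$ samples. The resulting estimate of its projection has expected squared error at most $D/m$. Obtain $\chi$ from $d$-RFA examples, and each $b_t$ from fresh draws from $\pi$, evaluating $g_t$ through (5). With $m=\lceil10(T+1)DT^2/\delta^2\rceil$, Markov's inequality and a union bound show that all $T+1$ estimates are accurate with probability at least $9/10$. The total cost is polynomial in $nq$, $D$ and $1/\epsilon$. ∎

**Proof of Theorem 6.** Let $\gamma=\epsilon(\epsilon^3/16)^{\log(1/\rho)}$. By Haussler's bound [15], $\mathcal C$ has a $(\gamma/4)$-net $\mathcal N$ under $\operatorname{dist}$ with $\log|\mathcal N|=O(v\log(1/\gamma))$. Give $g\in\mathcal N$ the loss $(f(x)-\mathbb E[g\mid x_S])^2\in[0,4]$. This loss is determined by the example and the known distribution. By orthogonality and (1), its expectation is
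$$\mathbb E\big(f-\mathbb E[f\mid x_S]\big)^2+\operatorname{Stab}_\rho(f-g).$$
The first term does not depend on $g$. Some $g\in\mathcal N$ has $\operatorname{Stab}_\rho(f-g)\le\|f-g\|^2\le\gamma$. By (4), every $g$ with $\operatorname{dist}(f,g)\ge\epsilon$ has $\operatorname{Stab}_\rho(f-g)\ge4\gamma$.

By Hoeffding's inequality, $O(\gamma^{-2}\log(2|\mathcal N|))$ examples estimate all expected losses within $\gamma$ with probability $9/10$. The empirical minimizer then has $\operatorname{Stab}_\rho(f-g)\le3\gamma$, so its error is below $\epsilon$. ∎

**Proof of Theorem 7.** Let $f$ attain $\mathrm{opt}$, and let $u$ be its rank margin function. Put $\tau=(2\,\mathrm{opt}+2^{-d/2})^{1/2}$ and $U=P_du/\tau$. The hinge function is 1-Lipschitz, so Theorem 1 gives
$$\mathbb E(1-yU)_+\le\frac{\mathbb E(\tau-fu)_++2\,\mathrm{opt}+\|u-P_du\|}{\tau}\le2\tau\le\sqrt{8\,\mathrm{opt}}+\epsilon/2.$$
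The space $\mathcal H_d$ is spanned by $D=(nq)^{O(d)}$ indicator functions that do not depend on $\pi$. Empirical hinge minimization over it is a linear program, whose expected optimum is at most $\mathbb E(1-yU)_+$. The empirical error of the sign of the minimizer is at most this optimum.

Signs of functions in $\mathcal H_d$ have VC dimension at most $D$. With $O(D/\epsilon^2)$ examples, the expected largest gap between their true and empirical errors is at most $\epsilon/2$. Adding the two bounds completes the proof. ∎
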